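# Beyond the Mirror: Curvature Does Not Determine Minimax Regularized Regret in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee et al. (2026) ask whether the minimax regret of a bandit learner with objective $\langle r,\pi\rangle-\eta^{-1}\psi(\pi)$ can be characterized for every regularizer $\psi$, and pursue an answer through the curvature of $\psi$. We show that curvature cannot give a characterization that is tight in the number of arms $K$. Two regularizers whose curvatures agree everywhere within a factor $1\pm\epsilon$ can have minimax regrets $\widetilde\Theta(K^{4/5})$ and $K^{1-o(1)}$ at horizon $T=K$.

This follows from a rate formula for a family of non-separable regularizers. The learner chooses among $L$ uniform reference policies on disjoint sets of $h$ arms and pays an $f$-divergence to the one it chooses. For generators that are analytic and strictly curved at $1$ and have power-type or clipped tails, and for fixed small $\eta$, the minimax regret against an oblivious adversary is
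$$\min\Big\{T,\ h+\sqrt{LT}+K\min\big\{1,(T/(K\sqrt h))^{2/(\kappa+2)}\big\}\Big\},\qquad K=Lh .$$
This holds up to logarithmic factors for the KL, Tsallis, Burg and $\chi^2$ divergences, and up to a further factor $K^{o(1)}$ in general. The explicit exponent $\kappa$ depends on the tail of the generator and on the ***polynomial degree*** of its Fenchel conjugate. Against adaptive adversaries, this dependence disappears from the pseudo-regret. Our algorithm estimates the values of all $L$ references while learning policies for only logarithmically many at a time.

## 1 Introduction

Regularized bandits model a learner that seeks reward while staying close to a reference behavior, as in the alignment of language models. Fix a convex $\psi:\Delta_K\to\mathbb R\cup\{+\infty\}$ and $\eta>0$, and write $J(\pi;r):=\langle r,\pi\rangle-\eta^{-1}\psi(\pi)$. An oblivious adversary fixes $r_1,\dots,r_T\in[-1,1]^K$. The learner knows $T$, and each round proceeds as follows:

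1. The learner selects $\pi_t\in\Delta_K$, possibly using private randomness.
2. An arm is drawn from $\pi_t$, and the learner sees that arm and its reward.
3. The learner earns $J(\pi_t;r_t)$.

Following Lee et al. (2026), we study the ***$\psi$-minimax regularized regret***
$$\mathfrak R(T;\psi):=\inf_{\mathcal A}\sup_{r_1,\dots,r_T}\mathbb E\Big[\max_{\pi}\sum_{t=1}^T\{J(\pi;r_t)-J(\pi_t;r_t)\}\Big].$$

**Several reference policies.** Split the arms into $L\ge2$ groups of size $h\ge2$, and let $\rho_\ell$ be uniform on group $\ell$. A policy is described by its group masses $p_\ell=\sum_i\pi_{\ell,i}$ and its densities $z_{\ell,i}=h\pi_{\ell,i}/p_\ell$. For a convex generator $\phi$, define
$$\psi_\phi(\pi):=\sum_{\ell:\,p_\ell>0}p_\ell\cdot\frac1h\sum_{i=1}^h\phi(z_{\ell,i}).\tag{1}$$
Thus the learner picks a reference freely and pays for deviating from it. For the KL generator, $\psi_\phi(\pi)$ is the KL divergence from $\pi$ to the nearest mixture of the references. As a sum of perspective functions, $\psi_\phi$ is convex. It is not separable across arms.

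**Known results and gaps.** Lee et al. (2026) treat separable Legendre regularizers whose Hessians are comparable to $\mathrm{diag}(\pi)^{-p}$. Their bounds are expressed through this curvature and the policies that are optimal for some reward vector. For Shannon, Tsallis and Burg entropy with small $\eta$, they obtain the order $\eta K^{2-p}\log T$ at long horizons. Ji et al. (2026) give nearly tight bounds for stochastic KL-regularized bandits with one reference.

The general theory of interactive learning (Foster et al., 2022; Chen et al., 2024) needs no separability, but it leaves polynomial gaps. Corralling one learner per reference (Agarwal et al., 2017) pays for training all $L$ of them. These results leave the following question open:

*Without separability, does the curvature of $\psi$ still determine $\mathfrak R(T;\psi)$, and if not, what else matters?*

**Contributions.** The first two results concern the family (1) under Assumptions 1 and 2, with $\phi$ and $\eta$ fixed.

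- **Oblivious adversaries.** We determine $\mathfrak R(T;\psi_\phi)$ for all $L,h,T$, to the precision stated in the abstract (**Theorems 3.1 and 3.2**). The new term in the rate is the cost of estimating the *value* of a reference, which can be far below the cost of learning its optimal policy.
- **Adaptive adversaries.** The minimax pseudo-regret is $\widetilde\Theta(\min\{T,K+\sqrt{LT}\})$ for every such $\phi$ (**Theorem 4.1**). With the KL generator, learning therefore takes about $L+h$ rounds against an oblivious adversary and about $Lh$ rounds against an adaptive one.
- **Curvature is insufficient.** Arbitrarily small relative changes in curvature can change the regret polynomially (**Corollary 5.1**). A related failure occurs among relatively smooth and strongly convex Legendre regularizers, with curvatures within a factor $\log^2K$ (**Corollary 5.2**).

## 2 Preliminaries

**Assumptions.** The generator $\phi:[0,\infty)\to[0,\infty]$ is convex and lower-semicontinuous, with $\phi(1)=0$. Its scaled conjugate is $g(x):=\sup_{z\ge0}\{xz-\phi(z)/\eta\}$.

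**Assumption 1** (Tail). *The generator has a **tail exponent** $\alpha\in[1,\infty]$. For $\alpha<\infty$, this means $cz^\alpha\le\phi(z)\le Cz^\alpha\log z$ for some $c,C>0$ and all large $z$. For $\alpha=\infty$, it means $\phi(z)=\infty$ for all large $z$.*

**Assumption 2** (Analytic Conjugate). *On $[-2,2]$, $g$ equals a power series $\sum_ng_nx^n$ with radius of convergence greater than $17$, and $g',g''>0$ there. The **degree** $k\in\{2,3,\dots,\infty\}$ is the degree of this series.*

Assumption 2 holds for every $\eta$ when $\phi(z)=z\log z-z+1$, and for $\eta<1/2$ when $\phi(z)=(z-1)^2/2$. It holds for all sufficiently small $\eta$ whenever $\phi$ is analytic at $1$ with $\phi''(1)>0$.

Throughout, $c$ and $C$ are positive constants that depend on $(\phi,\eta)$ and may change between lines. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ also hide powers of $\log(KT)$.

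**Mirror Geometry.** For $x\in\mathbb R^h$, let $\operatorname{av}x$ be the average of its coordinates. Products and scalar functions act coordinate-wise. A *density* is a vector $z\ge0$ with $\operatorname{av}z=1$. Define the objective and the ***value*** of one group by
$$J_0(z;w):=\operatorname{av}\big(wz-\phi(z)/\eta\big),\qquad V(w):=\max_{z\text{ a density}}J_0(z;w).$$
Then $J(\pi;r)=\sum_\ell p_\ell J_0(z_\ell;r_\ell)$ and $\max_\pi J(\pi;r)=\max_\ell V(r_\ell)$. Let $z_\pm:=g'(\pm2)$, and let $\mathcal Z$ be the set of densities in $[z_-,z_+]^h$. The next lemma is proved in Appendix A.

**Lemma 2.1** (Value Function). *For $w,w'\in[-1,1]^h$, the value $V(w)$ is attained in $\mathcal Z$, and*
$$V(w)=\min_{|\lambda|\le1}\{\lambda+\operatorname{av}g(w-\lambda)\}.\tag{2}$$
*Moreover, $V(0)=0$, $|V(w)|\le1$, and*
$$|V(w)-V(w')|\le z_+\operatorname{av}|w-w'|,\qquad V(w)\ge\operatorname{av}w+c\operatorname{av}(w-\operatorname{av}w)^2 .$$
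*On $\mathcal Z$, the function $J_0(\cdot;w)$ takes values in $[-5,1]$. It is $\gamma$-strongly concave for the norm $\|x\|^2=\operatorname{av}x^2$, with a constant $\gamma>0$.*

**Definition 2.1** (Evaluation Exponent). *Let $\beta:=1-1/\alpha\in[0,1]$. With the convention $0^0=1$, set*
$$\kappa_a:=\sum_{j=0}^{a-1}\beta^j,\qquad \kappa:=\kappa_k\in[1,\infty].$$
*For $x\in[1,\infty]$, define*
$$u_x:=\min\Big\{1,\Big(\frac{T}{K\sqrt h}\Big)^{2/(x+2)}\Big\},\qquad\Phi_x(T):=\min\{T,\ h+\sqrt{LT}+Ku_x\},$$
*where $u_\infty=1$.*

## 3 Regularized Bandits against Oblivious Adversaries

### 3.1 Minimax-Optimal Regret Bounds

We begin with the lower bound.

**Theorem 3.1** (Regret Lower Bound). *Suppose Assumptions 1 and 2 hold. For every integer $1\le a\le k$, there is $c_a>0$ such that for all $L,h\ge2$ and $T\ge1$,*
$$\mathfrak R(T;\psi_\phi)\ge c_a\,\Phi_{\kappa_a}(T)/\log K .$$
*In particular, $\mathfrak R(T;\psi_\phi)\ge c\,\Phi_\kappa(T)/\log K$ if $k<\infty$ or $\alpha=1$. In all cases, $\mathfrak R(T;\psi_\phi)\ge c_\epsilon K^{-\epsilon}\Phi_\kappa(T)$ for every $\epsilon>0$. These bounds already hold for i.i.d. rewards.*

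*Proof Sketch.* The full proof is in Appendix B. Draw the mean rewards at random, and give one hidden group a prior with a larger value but the same first $a-1$ moments. Only arms pulled at least $a$ times help to identify that group.

Suppose the learner spends regret $uh$ on a group, and let $x_j$ be the expected fraction of its arms pulled at least $j$ times. Aiming at previously seen arms is penalized through the tail of $\phi$, and Hölder's inequality gives $x_{j+1}\lesssim ux_j^\beta$. Hence only about $hu^{\kappa_a}$ arms are informative. Balancing the total expense $Ku$ against the loss $T/\sqrt{hu^{\kappa_a}}$ gives $u=u_{\kappa_a}$. □

**Theorem 3.2** (Regret Upper Bound). *Suppose Assumptions 1 and 2 hold. For all $L,h\ge2$ and $T\ge1$,*
$$\mathfrak R(T;\psi_\phi)=\widetilde{\mathcal O}\big(\Phi_\kappa(T)\big).$$

*Proof Sketch.* The full proof is in Appendix C. The algorithm has three parts.

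**Step 1: Learning a few references.** A *pool learner* competes with any $m$ given groups at cost $\widetilde{\mathcal O}(mh+\sqrt{mT})$.

**Step 2: Evaluating all references.** A *monitor* revisits arms at rates that match the recursion in the lower bound. It estimates the moments of each group's average reward vector, and thereby its value, at every time.

**Step 3: Choosing the pool.** We perturb the estimated cumulative values and keep the groups near the top, restarting the pool learner as they move. There may be many restarts. However, when a pool member closes part of its distance to the leader, the pool learner outperforms the leader's score. Shifting the perturbation shows that these gains pay for the restarts in expectation. □

### 3.2 Discussions

**Tightness.** The bounds match up to logarithmic factors if $k<\infty$ or $\alpha=1$, and otherwise up to a further factor $K^{o(1)}$. To this precision, regret stays linear until $T\approx h+Lh^{1-1/\kappa}$. The exponent $\kappa$ matters only for $T<K\sqrt h$, so an analysis that fixes $K$ and lets $T\to\infty$ cannot detect it.

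**Functional estimation.** By (2), evaluating a group means estimating a functional of its reward vector. Polynomial functionals are known to be unusually easy to estimate, as with even-order norms (Lepski et al., 1999) and integer-order Rényi entropies (Acharya et al., 2017). We borrow moment matching and unbiased moment estimation from that literature. Here the learner can also buy repeated observations at a price set by $\phi$, which produces the geometric sum $\kappa$.

Kong et al. (2020) showed that an optimal value can be cheaper to estimate than an optimal policy, and Foster et al. (2019) used a similar effect for model selection. Both work in stochastic environments. Our rewards are arbitrary, and the best reference can change repeatedly.

**Algorithmic ingredients.** Step 1 combines exponential weights (Auer et al., 2002) with strongly concave gradient ascent (Hazan et al., 2007). Its bonus is of the kind used in corralling (Luo et al., 2022). Step 3 uses the exponential perturbations of Kalai and Vempala (2005). Small pools of experts appear in Peng and Zhang (2023). Qian and Wei (2026) and Zhang (2026) also exploit negative regret against oblivious adversaries.

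## 4 Regularized Bandits against Adaptive Adversaries

An adaptive adversary may choose $r_t$ as a function of the arms drawn before round $t$. The minimax ***pseudo-regret*** keeps the comparator outside the expectation:
$$\mathfrak R^{\rm ad}(T;\psi):=\inf_{\mathcal A}\sup_{\text{adversary}}\sup_\pi\mathbb E\sum_{t=1}^T\{J(\pi;r_t)-J(\pi_t;r_t)\}.$$
Fixed reward sequences are a special case, so $\mathfrak R\le\mathfrak R^{\rm ad}$.

### 4.1 Minimax-Optimal Regret Bounds

**Theorem 4.1** (Adaptive Adversaries). *Suppose Assumptions 1 and 2 hold. For all $L,h\ge2$ and $T\ge1$,*
$$c\,\Phi_\infty(T)\le\mathfrak R^{\rm ad}(T;\psi_\phi)\le\widetilde{\mathcal O}\big(\Phi_\infty(T)\big),\qquad\Phi_\infty(T)\asymp\min\{T,K+\sqrt{LT}\}.$$

*Proof Sketch.* The full proof is in Appendix D. The adversary switches a group off once it has been pulled a small constant times $h$ times. The learner then never holds a good policy for a live group, while a random group probably survives for $cK$ rounds. For the upper bound, run the pool learner on all groups. □

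### 4.2 Discussions

**Limits of importance weighting.** The usual analysis of importance-weighted FTRL, including that of Lee et al. (2026), uses conditionally unbiased estimates and a deterministic comparator. Such an analysis also bounds $\mathfrak R^{\rm ad}$. By Theorem 4.1, it cannot improve on the order $\Phi_\infty$, whatever auxiliary regularizer is chosen.

**Earlier separations.** The two adversaries are known to differ when the learner must adapt to an unknown number of switches (Marinov and Zimmert, 2021; Qian and Wei, 2026; Zhang, 2026). Our separation concerns a static comparator in a fully specified problem. Adversaries that switch off frequently played arms also appear in the high-probability lower bound of Bacchiocchi et al. (2026).

## 5 Instantiating the Regret Bounds

The power divergence of order $\theta$ has generator $(z^\theta-\theta z+\theta-1)/(\theta(\theta-1))$. The family includes Tsallis ($0<\theta<1$) and $\chi^2$ ($\theta=2$), with Burg and KL as the limits $\theta=0$ and $\theta=1$. Near zero,
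$$g(x)=\frac{(1+(\theta-1)\eta x)^{\theta/(\theta-1)}-1}{\theta\eta}.$$
For $\theta>1$, this is a polynomial exactly when $\theta/(\theta-1)$ is an integer. A *clipped* generator is set to $+\infty$ outside $[1-\epsilon,1+\epsilon]$. For small fixed $\eta$, Theorems 3.1 and 3.2 give the following.

| Generator | $\alpha$ | $k$ | $\kappa$ | Regret at $L=h$, $T=K$ |
|---|---|---|---|---|
| KL, Tsallis, Burg | $1$ | $\infty$ | $1$ | $\widetilde\Theta(K^{5/6})$ |
| $\chi^2$ | $2$ | $2$ | $3/2$ | $\widetilde\Theta(K^{6/7})$ |
| $\theta=\frac n{n-1}$, integer $n\ge2$ | $\theta$ | $n$ | $\theta(1-n^{-n})$ | $\widetilde\Theta(K^{1-1/(2\kappa+4)})$ |
| any other $\theta>1$ | $\theta$ | $\infty$ | $\theta$ | $K^{1-1/(2\theta+4)+o(1)}$ |
| clipped $\chi^2$ | $\infty$ | $2$ | $2$ | $\widetilde\Theta(K^{7/8})$ |
| clipped KL | $\infty$ | $\infty$ | $\infty$ | $K^{1-o(1)}$ |

The regret exponent is thus discontinuous in $\theta$ at $2,\frac32,\frac43,\dots$. Also, KL and clipped KL have the same optimal values and policies for every $r\in[-1,1]^K$, yet their regrets differ polynomially.

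**Corollary 5.1** (Curvature Does Not Determine Regret). *For every $\epsilon\in(0,1)$, there is $\eta>0$ with the following property. For infinitely many $K$, there are convex regularizers $\psi,\psi'$ with a common domain on which $(1+\epsilon)\psi'-\psi$ and $\psi-(1-\epsilon)\psi'$ are both convex, while*
$$\mathfrak R(K;\psi)=\widetilde\Theta(K^{4/5}),\qquad\mathfrak R(K;\psi')=K^{1-o(1)}.$$

*Proof.* Let $\psi$ and $\psi'$ come from clipped $\chi^2$ and clipped KL, with $\eta=\frac12\log(1+\epsilon)$ and $h=L^4$. On $[1-\epsilon,1+\epsilon]$, the second derivatives of the generators satisfy $(1-\epsilon)/z\le1\le(1+\epsilon)/z$. The map $\phi\mapsto\psi_\phi$ is linear and preserves convexity, which proves the comparison. Finally, $\Phi_2(K)\asymp L^4=K^{4/5}$ and $\Phi_\infty(K)=K$. □

A polynomial gap also occurs without clipping. Compare $\chi^2$ with the generator given by $\phi''(z)=1+\epsilon e^{-z}$ and $\phi(1)=\phi'(1)=0$. If the inverse of $\phi'$ were a polynomial, analytic continuation and linear growth would force it to be affine, which it is not. Hence $k=\infty$ and $\kappa=2$, and the two regret exponents at $L=h$, $T=K$ are $6/7$ and $7/8$.

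**Corollary 5.2** (A Legendre Example). *Fix any $\eta>0$. For every square $K\ge4$, there is a Legendre regularizer $\psi$, minimized at the uniform policy, such that*
$$(\log K)^{-2}\operatorname{diag}(\pi)^{-1}\preceq\nabla^2\psi(\pi)\preceq\operatorname{diag}(\pi)^{-1}$$
*along the simplex, and $\mathfrak R(T;\psi)=o(T)$ at a horizon $T=\widetilde{\mathcal O}(\sqrt K)$ as $K\to\infty$.*

By contrast, negative Shannon entropy has Hessian $\operatorname{diag}(\pi)^{-1}$ and regret $\Omega(T)$ for all $T\le K$ (Lee et al., 2026, Theorem 4.1 and Lemma F.2).

*Proof.* Take $L=h$ and $\omega=(\log K)^{-2}$, and let $\psi_{\rm KL}$ be (1) with the KL generator. By the chain rule,
$$\psi:=\psi_{\rm KL}+\omega D_{\rm KL}(p,\mathrm{Unif})=(1-\omega)\psi_{\rm KL}+\omega D_{\rm KL}(\pi,\mathrm{Unif}).$$
Both $\psi_{\rm KL}$ and $D_{\rm KL}(p,\mathrm{Unif})$ are convex, and they sum to $D_{\rm KL}(\pi,\mathrm{Unif})$. This gives the Hessian bounds. Up to a common constant, the partial derivatives are $\log\pi_{\ell,i}-(1-\omega)\log p_\ell\le\omega\log\pi_{\ell,i}$, so $\psi$ is Legendre.

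Replacing $\psi_{\rm KL}$ by $\psi$ adds at most $\omega T\log L/\eta=o(T)$ to the regret. Now apply Theorem 3.2 with $\Phi_1(T)\le h+\sqrt{LT}+L^{1/3}T^{2/3}$. □

## 6 Conclusion

For divergences to several disjoint uniform references, we found that bandit regret depends on the cost of estimating the Fenchel conjugate. That cost involves the conjugate's degree and the price of policies that are never optimal. Any characterization of $\mathfrak R(T;\psi)$ that is tight in $K$ for all regularizers must reflect both effects. Overlapping references, values of $\eta$ that grow with $T$, and the remaining $K^{o(1)}$ factor are left open.

## A Proof of Lemma 2.1: The Value Function

Since $\phi\ge0=\phi(1)$, we have $g(0)=0$ and $g'(0)=1$, so $0<z_-<1<z_+$. By conjugacy, the restriction of $\phi/\eta$ to $[z_-,z_+]$ has derivative $(g')^{-1}\in[-2,2]$. Its second derivative lies between two positive constants. This gives strong concavity. It also gives $\operatorname{av}\phi(z)/\eta\le2\operatorname{av}|z-1|\le4$ on $\mathcal Z$, so $J_0\in[-5,1]$ there.

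For every density $z$ and $|\lambda|\le1$, the Fenchel–Young inequality gives $J_0(z;w)\le\lambda+\operatorname{av}g(w-\lambda)$. The function $\operatorname{av}g'(w-\lambda)$ is at least $1$ at $\lambda=-1$ and at most $1$ at $\lambda=1$. Hence $z=g'(w-\lambda)$ lies in $\mathcal Z$ for some such $\lambda$, and this pair attains equality. This proves (2).

The Lipschitz bound follows because the maximum is attained in $\mathcal Z$. Clearly $V(0)=0$ and $\operatorname{av}w\le V(w)\le1$. For the variance bound, take $z=1+c'(w-\operatorname{av}w)$ with $c'$ small, and use $\phi(1+x)\le Cx^2$ near $x=0$. □

## B Proof of Theorem 3.1: Minimax Lower Bound

Constants in this appendix may also depend on $a$. Rewards that are constant within each group give an $L$-armed bandit, since $\psi_\phi\ge0$ and $\psi_\phi(\rho_\ell)=0$. The i.i.d. lower bound of Auer et al. (2002) therefore yields
$$\mathfrak R(T;\psi_\phi)\ge c\min\{T,\sqrt{LT}\}.\tag{3}$$

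For the other terms, fix a learner and draw $w\in[-1,1]^K$ from a prior. Given $w$, the rewards are independent signs with means $w$. Histories include the learner's private randomness. Comparing with the optimal policy for $w$, the expected regret is at least
$$\mathbb E\sum_{t,\ell}p_{t,\ell}\Big\{\max_{\ell'}V(w_{\ell'})-V(w_\ell)\Big\}+\mathbb E\sum_{t,\ell}p_{t,\ell}\big\{V(w_\ell)-J_0(z_{t,\ell};w_\ell)\big\}.\tag{4}$$
Every summand is nonnegative. Let $N_\ell(t)$ count the pulls of group $\ell$ through round $t$.

**(i) The cost of an unlearned group.** Under $\mathbb P_0$, let the coordinates of $w$ be i.i.d. from $\nu_0=\mathrm{Unif}[-1,1]$. By Lemma 2.1 and $h\ge2$, we have $\mathbb E_0V(w_\ell)\ge v$ for a constant $v\in(0,1]$. Set $\delta:=v/(6z_+)$.

Condition on a history $\mathcal H$ with $N_\ell(t-1)\le\delta h$. The unpulled coordinates of $w_\ell$ are still i.i.d. from $\nu_0$. The Lipschitz bound gives
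$$\mathbb E_0[J_0(z_{t,\ell};w_\ell)\mid\mathcal H]\le V(\mathbb E_0[w_\ell\mid\mathcal H])\le z_+\delta=v/6.\tag{5}$$
Resampling the pulled coordinates similarly gives $\mathbb E_0[V(w_\ell)\mid\mathcal H]\ge v-2z_+\delta$. So the conditional mean of $V(w_\ell)-J_0(z_{t,\ell};w_\ell)$ is at least $v/2$. It is also at least $\operatorname{av}\phi(z_{t,\ell})/\eta-2$.

Taking a convex combination of these two bounds in (4), the regret under $\mathbb P_0$ is at least $c\sum_\ell B_\ell$, where
$$B_\ell:=\mathbb E_0\sum_tp_{t,\ell}\,\mathbf 1\{N_\ell(t-1)\le\delta h\}\big(1+\operatorname{av}\phi(z_{t,\ell})\big)\ \ge\ \mathbb E_0\min\{N_\ell(T),\delta h\}.$$
Since $\sum_\ell N_\ell(T)=T$, this proves
$$\mathfrak R(T;\psi_\phi)\ge c\min\{T,h\}.\tag{6}$$

**(ii) A moment-matched alternative.** For a distribution $\nu$ on $[-1,1]$, let $F_\nu(\lambda):=\lambda+\int g(x-\lambda)\,d\nu(x)$ for $|\lambda|\le1$. The function $F_{\nu_0}$ is strongly convex. Let $\lambda_0$ be its minimizer.

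Because $a\le k$, the function $g(\cdot-\lambda_0)$ is not a polynomial of degree less than $a$. Let $\sigma$ be its component orthogonal to those polynomials in $L^2(\nu_0)$, scaled so that $\|\sigma\|_\infty=1$. Then $c_*:=\int g(x-\lambda_0)\sigma(x)\,d\nu_0>0$.

For $0<\varepsilon\le1/2$, the measure $\nu_\varepsilon:=(1+\varepsilon\sigma)\nu_0$ is a distribution with the same moments as $\nu_0$ below order $a$. Moreover,
$$F_{\nu_\varepsilon}(\lambda)\ge\min F_{\nu_0}+c(\lambda-\lambda_0)^2+\varepsilon(c_*-C|\lambda-\lambda_0|).$$
Hence there is a constant $\varepsilon_0\in(0,1/2]$ such that
$$\min F_{\nu_\varepsilon}\ge\min F_{\nu_0}+c_*\varepsilon/2\qquad\text{for }\varepsilon\le\varepsilon_0.\tag{7}$$

**(iii) Few arms are pulled $a$ times.** Let $\mathcal X:=\min\{T,Ku_{\kappa_a}\}$ and $n:=\lfloor c'\mathcal X/(L\log K)\rfloor$, where $c'>0$ is a small constant. We show that the regret is at least $c\mathcal X/\log K$.

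If $n=0$, then $\min\{T,L\}\ge c'\mathcal X/\log K$ and (3) suffices. So assume $n\ge1$, and put $u:=n/h$. For small $c'$,
$$n\le\min\{\delta h,T/2\},\qquad 1/h\le u\le c'u_{\kappa_a}/\log K.\tag{8}$$
If $B_\ell>n/8$ for all $\ell$, part (i) gives regret at least $cLn$ and we are done. Otherwise, fix $\ell$ with $B_\ell\le n/8$. By Markov's inequality, $\mathbb P_0(N_\ell(T)\ge n)\le1/8$.

Stop the interaction at the $n$-th pull of group $\ell$, or at time $T$ if that comes first. Let $x_j$ be the $\mathbb P_0$-expected fraction of the group's arms that have been pulled at least $j$ times by then. For vectors $f_t\in\mathbb R^h$, write
$$\mathcal I[f]:=\mathbb E_0\sum_tp_{t,\ell}\mathbf 1\{N_\ell(t-1)<n\}\operatorname{av}f_t .$$
Let $\chi_t$ indicate the arms with exactly $j$ pulls before round $t$. Then $hx_{j+1}=\mathcal I[z\chi]$, where $z_t=z_{t,\ell}$. Also $\mathcal I[\chi]\le nx_j$. To see this, replace $p_{t,\ell}$ by the indicator that group $\ell$ is pulled, which leaves at most $n$ terms.

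If $\alpha<\infty$, Assumption 1 gives $\mathcal I[z^\alpha]\le CB_\ell\le Cn$. Hölder's inequality then yields $hx_{j+1}\le Cn^{1/\alpha}(nx_j)^\beta$. If $\alpha=\infty$, finiteness of $B_\ell$ forces the densities to be bounded by $C$, and the same conclusion holds. Thus $x_{j+1}\le Cux_j^\beta$. Starting from $x_0=1$,
$$x_a\le Cu^{\kappa_a}.\tag{9}$$

**(iv) Change of measure.** Let $\mathbb P_1$ draw the coordinates of group $\ell$ from $\nu_\varepsilon$ and all others from $\nu_0$. Augment the stopped history by recording $w_{\ell,i}$ at the $a$-th pull of arm $(\ell,i)$, just before its reward.

The likelihood of an arm's first $a-1$ rewards is a polynomial of degree at most $a-1$ in its mean. Those rewards therefore have the same predictive laws under both priors. Given them, the ratio of the two posterior densities is $1+\varepsilon\sigma$, and $\sigma$ has posterior mean zero under $\mathbb P_0$.

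Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, each recorded mean contributes at most $\varepsilon^2$ to the KL divergence from $\mathbb P_0$ to $\mathbb P_1$. No other observation contributes. By the chain rule and (9), the divergence between the stopped histories is at most $C\varepsilon^2hu^{\kappa_a}$.

Choose $\varepsilon:=\min\{\varepsilon_0,c(hu^{\kappa_a})^{-1/2}\}$, with $c$ small and independent of $c'$. By Pinsker's inequality, the total variation distance is at most $1/8$. Hence $\mathbb P_1(N_\ell(T)<n)\ge3/4$.

**(v) Completing the proof.** Apply Hoeffding's inequality in (2) on a grid of $\lambda$ with mesh $1/h$. With $\mathbb P_1$-probability at least $3/4$, the value of every group is within $C\sqrt{\log K/h}$ of $\min F_\nu$ for its own prior $\nu$. By (8) and $\kappa_a\ge1$, this error is at most $c_*\varepsilon/8$ when $c'$ is small enough. By (7), group $\ell$ then exceeds every other group in value by at least $c_*\varepsilon/4$.

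With probability at least $1/2$, this event holds and group $\ell$ is pulled at most $T/2$ times. The first term of (4) is therefore at least $c_*\varepsilon T/16$ under $\mathbb P_1$. Since $u\le u_{\kappa_a}$, we have $T/\sqrt{hu^{\kappa_a}}\ge Ku_{\kappa_a}$, so $\varepsilon T\ge c\mathcal X$. Together with (3) and (6), this proves the first claim.

For the remaining claims, take $a=k$ if $k<\infty$, and $a=1$ if $\alpha=1$. Otherwise, $\kappa_a\to\kappa$ as $a\to\infty$. Since $T/(K\sqrt h)\ge K^{-3/2}$, a large fixed $a$ gives $u_{\kappa_a}\ge K^{-\epsilon/2}u_\kappa$. □

## C Proof of Theorem 3.2: Regret Upper Bound

### C.1 Part I. The Pool Learner

**Lemma C.1.** *For every nonempty set $S$ of at most $m$ groups, there is a learner using densities in $\mathcal Z$ such that, for all $n\le T$, $\ell\in S$ and $z\in\mathcal Z$,*
$$\mathbb E\sum_{t=1}^n\{J_0(z;r_{t,\ell})-J(\pi_t;r_t)\}\le\Gamma_m:=C\Big(mh\log(2T)+\sqrt{mT\log(2m)}\Big).$$
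*This holds even against an adaptive adversary.*

*Proof.* We may assume $|S|=m$. Let $A$ be a large constant and $t_0:=2Amh$. The learner plays group masses $p_t$, defined below, with densities $z_{t,\ell}\in\mathcal Z$ that start at $\mathbf 1$.

Each density follows projected gradient ascent for the norm $\|x\|^2=\operatorname{av}x^2$. The step size is $1/(\gamma(t+t_0))$, and the conditionally unbiased gradient estimate is
$$\widehat\nabla_{t,\ell,i}:=r_{t,\ell,i}\,\mathbf 1\{(\ell,i)\text{ is pulled}\}/\pi_{t,\ell,i}-\phi'(z_{t,\ell,i})/\eta .$$
Since $\pi_{t,\ell,i}\ge p_{t,\ell}z_-/h$, its conditional second moment satisfies $\mathbb E_t\|\widehat\nabla_{t,\ell}\|^2\le Ch/p_{t,\ell}$.

Write $d_t=\|z-z_{t,\ell}\|^2$. For $A$ large, strong concavity and non-expansiveness of the projection give
$$\mathbb E\{J_0(z;r_{t,\ell})-J_0(z_{t,\ell};r_{t,\ell})\}\le\mathbb E\Big[\frac\gamma2\big((t+t_0-1)d_t-(t+t_0)d_{t+1}\big)+b_{t,\ell}\Big],\tag{10}$$
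where $b_{t,\ell}:=Ah/((t+t_0)p_{t,\ell})$. The telescoping terms sum to at most $Ct_0$.

If arm $(\ell_t,i_t)$ is pulled, set
$$\widehat y_{t,\ell}:=\mathbf 1\{\ell_t=\ell\}\big(r_{t,\ell,i_t}-\operatorname{av}\phi(z_{t,\ell})/\eta-1\big)/p_{t,\ell}\in[-6/p_{t,\ell},0].$$
Its conditional mean is $J_0(z_{t,\ell};r_{t,\ell})-1$. With $\zeta:=\sqrt{\log(2m)/(mT)}\le1$ and $\omega_t:=Amh/(t+t_0)\le1/2$, define
$$q_{t,\ell}\propto\exp\Big(\zeta\sum_{s<t}(\widehat y_{s,\ell}+b_{s,\ell})\Big),\qquad p_{t,\ell}:=(1-\omega_t)q_{t,\ell}+\omega_t/m .$$
Then $b_{t,\ell}\le1$ and $q_t\le2p_t$. Using $e^x\le1+x+x^2$ for $x\le1$, the exponential-weights potential gives
$$\sum_{t\le n}\big(\widehat y_{t,\ell}+b_{t,\ell}-\langle q_t,\widehat y_t+b_t\rangle\big)\le\frac{\log m}\zeta+\zeta\sum_{t\le n}\langle q_t,\widehat y_t^{\,2}+b_t\rangle .$$
Here $\mathbb E_t\langle q_t,\widehat y_t^{\,2}\rangle\le72m$ and $\langle q_t,b_t\rangle\le2\omega_t$. Playing $p_t$ in place of $q_t$ costs at most $6\omega_t$. Thus
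$$\mathbb E\sum_{t\le n}\{J_0(z_{t,\ell};r_{t,\ell})+b_{t,\ell}-J(\pi_t;r_t)\}\le\frac{\log m}\zeta+72\zeta mT+10\sum_{t\le T}\omega_t .$$
Adding the sum of (10) cancels the bonuses $b_{t,\ell}$ and proves the claim. □

### C.2 Part II. The Monitor

Fix the reward sequence. Let $\bar r_t$ be the average of its first $t$ vectors, and set
$$G_\ell(t):=tV(\bar r_{t,\ell})=\max_{z\in\mathcal Z}\sum_{s\le t}J_0(z;r_{s,\ell}),\qquad G_\ell(0):=0.$$
A *monitor* takes control of some rounds and outputs estimates $\widehat G_\ell(t)$ after every round, with $\widehat G_\ell(0)=0$. It uses only its own randomness and the observations from its own rounds. Its *cost* is the expected sum of $1-J(\pi_t;r_t)$ over those rounds.

**Lemma C.2.** *Let $\kappa<\infty$ and $0<u\le1$ with $hu^\kappa\ge1$. There is a monitor of cost $\widetilde{\mathcal O}(Ku)$ such that, with probability at least $1-1/T$,*
$$\max_{\ell,\,t\le T}|\widehat G_\ell(t)-G_\ell(t)|\le\Delta=\widetilde{\mathcal O}\big(Ku+T/\sqrt{hu^\kappa}\big).$$

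*Proof.* Let $d:=k$ if $k<\infty$, and $d:=\lceil\log(2T)\rceil$ otherwise. Let $\Lambda:=C\log(KT)$ with $C$ large, and let $c_0:=\min\{1-z_-,z_+-1\}$. Let $\tau_0$ be the least power of two with $\tau_0\ge4\Lambda d^2Ku/c_0$. A *window* is a power of two $\tau\in[\tau_0,2T)$. It is active in rounds $s\le\tau$.

**(i) Sampling scheme.** Each window gives every arm a counter that starts at $0$. In each active round, we want an arm with counter $j<d$ to be observed and promoted to $j+1$ with conditional probability exactly
$$q_j:=(j+1)u^{\beta^j}/\tau .$$
Define $H_j:=\min\{h,\lceil\Lambda hu^{\kappa_j}\rceil\}\le2\Lambda hu^{\kappa_j}$. The monitor halts if, in some window and group, more than $H_j$ arms have counter $j<d$. After halting, it takes no more rounds and outputs zero.

In each round it selects at most one task $(\tau,\ell,j)$, with $\tau$ active and $j<d$. Each such task has probability $2\Lambda dhu/(c_0\tau)$. These probabilities sum to at most one by the choice of $\tau_0$.

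To perform the task, choose a set $E$ of $H_j$ arms of group $\ell$ that contains all those with counter $j$. With $y:=H_j/h$, play
$$(1-c_0y^\beta)\rho_\ell+c_0y^\beta\,\mathrm{Unif}(E).$$
Since $(1-\beta)\kappa_j=1-\beta^j$, each arm in $E$ is drawn with probability at least
$$c_0y^{\beta-1}/h\ge c_0u^{\beta^j-1}/(2\Lambda h).$$
Multiplied by the task probability, this is at least $q_j$. If the drawn arm has counter $j$, promote it with the probability that makes the overall rate exactly $q_j$.

The played density lies in $[z_-,1]$ off $E$, and in $[1,1+c_0y^{\beta-1}]$ on $E$. If $\alpha<\infty$, then $\beta-1=-1/\alpha$, and Assumption 1 bounds the penalty by $C\log(2h)$. If $\alpha=\infty$, the density lies in $\mathcal Z$. Each window uses at most $\tau_0$ rounds in expectation, so the cost is $\widetilde{\mathcal O}(Ku)$.

We next bound the probability of halting. Summing over promotion times shows that any $n$ specified arms all reach counter $j$ with probability at most
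$$\Big(\tbinom\tau jq_0\cdots q_{j-1}\Big)^n\le u^{\kappa_jn}.$$
If $H_j<h$, take $n=H_j+1\ge\Lambda$. The limit $H_j$ is exceeded with probability at most $(ehu^{\kappa_j}/n)^n\le e^{-\Lambda}$. By a union bound, the monitor halts with probability at most $1/(2T)$.

**(ii) Moment estimates.** Fix a group, a time $t>\tau_0/2$ and an order $1\le a\le d$. We omit the group index and use the window with $\tau/2<t\le\tau$.

Consider the Markov chain of one counter with promotion probabilities $q_j$ and no halting. Its first $a$ promotion times equal $s_1<\dots<s_a\le\tau$ with probability
$$P(s_1,\dots,s_a)=\prod_{j<a}q_j(1-q_j)^{s_{j+1}-s_j-1}\ge4^{-a}\,a!\,u^{\kappa_a}/\tau^a .$$
Here $s_0=0$, and we used $q_j\le a/\tau\le1/2$. If arm $i$ receives its $a$-th promotion by time $t$, define
$$X_i:=\frac{a!}{t^a}\cdot\frac{r_{s_1,i}\cdots r_{s_a,i}}{P(s_1,\dots,s_a)}.$$
Otherwise, let $X_i:=0$. Then $|X_i|\le8^au^{-\kappa_a}$. Our estimate is $\widehat\mu_a:=\operatorname{av}X$.

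Under the one-counter chain, the mean of $X_i$ is $t^{-a}$ times the sum of $r_{s_1,i}\cdots r_{s_a,i}$ over all $a$-tuples of distinct times in $[t]$. This mean is within $a^2/t$ of $\bar r_{t,i}^{\,a}$.

**(iii) Concentration.** Let $M_{s,i}$ be the conditional mean of $X_i$ under that chain, given the arm's promotions through round $s$. From counter $j\le a$, the probability of reaching $a$ is at most
$$\frac{\tau^{a-j}}{(a-j)!}\,q_j\cdots q_{a-1}=\binom aju^{\kappa_a-\kappa_j}.$$
So $|M_{s,i}|\le16^au^{-\kappa_j}$ at counter $j$.

Until halting, each arm has promotion probability $q_j$ conditionally on the monitor's entire past. Thus $\operatorname{av}M_s$, stopped at halting, is a martingale. Its increment is
$$\frac1h\sum_{i:\,j(i)<a}\big(\mathbf 1\{i\text{ is promoted}\}-q_{j(i)}\big)e_{s,i},$$
where $j(i)$ is the current counter, and $e_{s,i}$ is predictable with $|e_{s,i}|\le2\cdot16^au^{-\kappa_{j(i)+1}}$.

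At most one arm is promoted per round. The increments are therefore bounded by $4\cdot16^a/(hu^\kappa)$, and the total conditional variance is at most
$$\tau\sum_{j<a}H_jq_j\Big(\frac{2\cdot16^a}{hu^{\kappa_{j+1}}}\Big)^2\le\frac{8\Lambda d^2\,16^{2a}}{hu^\kappa}.$$
By Freedman's (1975) inequality, a martingale with increments bounded by $b$ and total conditional variance at most $\Sigma$ deviates by $\mathcal O(\sqrt{\Sigma\Lambda}+b\Lambda)$, except with probability $2e^{-\Lambda}$. We take a union bound over groups, times and orders. With probability at least $1-1/T$, the monitor does not halt and all the estimates satisfy
$$|\widehat\mu_a-\operatorname{av}\bar r_t^{\,a}|\le C\,16^ad\Lambda/\sqrt{hu^\kappa}+a^2/t.\tag{11}$$

**(iv) From moments to values.** For $|x|,|\lambda|\le1$, expand $g(x-\lambda)=\sum_af_a(\lambda)x^a$. By Assumption 2,
$$\sum_a16^a\sup_{|\lambda|\le1}|f_a(\lambda)|\le\sum_n|g_n|17^n<\infty .$$
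In particular, truncating at degree $d$ causes an error of at most $C/T$. With $\widehat\mu_0=1$, output
$$\widehat G(t):=t\min_{|\lambda|\le1}\Big\{\lambda+\sum_{a\le d}f_a(\lambda)\widehat\mu_a\Big\}.$$
By (2) and (11), the error is at most $Cd\Lambda T/\sqrt{hu^\kappa}+C$. For $t\le\tau_0/2$, output $0$, with error at most $\tau_0$. □

### C.3 Part III. Choosing the Pool

**Lemma C.3.** *Suppose a monitor has cost at most $M$ and, with probability at least $1-1/T$, uniform error at most $\Delta$, where $\Delta\ge5$. Let $m:=\lceil e^3\log(LT(T+1))\rceil$ and $\Gamma:=\Gamma_m+2\Delta$. Then*
$$\mathfrak R(T;\psi_\phi)\le M+\mathcal O\big(m\Gamma\log(2L)\big).$$

**Algorithm 1** (Evaluate All, Learn Few)

1. Set $W:=16m\Gamma$. Draw independent exponential variables $\xi_1,\dots,\xi_L$ with mean $W$.
2. Run the monitor. Let $Y_\ell(t):=\widehat G_\ell(t)+\xi_\ell$ and $D_\ell(t):=\max_{\ell'\ne\ell}Y_{\ell'}(t)-Y_\ell(t)$.
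3. Give group $\ell$ the initial *level* $\lfloor D_\ell(0)/W\rfloor$. After round $t$, a group at level $j$ moves to $j+1$ if $D_\ell(t)\ge(j+1)W$, and to $j-1$ if $D_\ell(t)\le(j-1)W$.
4. The *pool* consists of the groups with level at most $2$. Start a new *epoch* whenever a group moves between levels $1$ and $2$, or between levels $2$ and $3$.
5. In each epoch, run a fresh copy of the learner of Lemma C.1 on the pool, using the rounds not taken by the monitor. If the pool is empty or has more than $m$ groups, play $\rho_1$ instead.

*Proof of Lemma C.3.* Credit the algorithm with payoff $1$ in every monitor round. This understates its expected regret by at most $M$. The credited regret is always at most $6T$, so failure of the monitor contributes at most $6$.

Condition on a complete monitor record with error at most $\Delta$. Because the rewards are fixed in advance, this record is independent of $\xi$ and of the randomness used to draw arms in the other rounds.

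**(i) Levels.** Each $G_\ell$ changes by at most $5$ per round. Hence each $Y_\ell$ changes by at most $3\Delta$, and each $D_\ell$ by at most $6\Delta<W/2$. By induction, a group at level $j$ satisfies $|D_\ell-jW|<W$.

Let $Y^*:=\max_\ell Y_\ell$ and $d_\ell:=Y^*-Y_\ell=\max\{D_\ell,0\}$. The pool contains the current leader, and all its members have $d_\ell<3W$. The leader at time $t$ also belongs to the pool at time $t-1$, because its $D_\ell(t-1)$ is less than $W/2$.

**(ii) The pool is small.** Suppose $L>m$, and fix $t$. Condition on which groups have the $m$ largest scores, and on all the remaining scores, whose maximum we call $y$. By memorylessness, the top scores are independent, each distributed as $\max\{y,\widehat G_\ell(t)\}$ plus an exponential variable with mean $W$.

A pool larger than $m$ requires $Y^*<y+3W$, which has probability at most $(1-e^{-3})^m$. Hence the event $\mathcal E$ that all pools have size at most $m$ has probability at least $1-1/(LT)$.

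**(iii) Regret by epochs.** Condition also on $\xi\in\mathcal E$. The epochs $(t_{n-1},t_n]$, their pools $S_n$, and the monitor rounds are now deterministic.

For $\ell\in S_n$, a density attaining $G_\ell(t_n)$ earns at least $G_\ell(t_n)-G_\ell(t_{n-1})$ during epoch $n$. It earns at most $1$ in each monitor round. By Lemma C.1, the expected credited payoff of the epoch is at least
$$\max_{\ell\in S_n}\{Y_\ell(t_n)-Y_\ell(t_{n-1})\}-\Gamma=Y^*(t_n)-Y^*(t_{n-1})+Q_n-\Gamma,$$
where
$$Q_n:=\max_{\ell\in S_n}\{d_\ell(t_{n-1})-d_\ell(t_n)\}.$$
We have $Q_n\ge0$, because $S_n$ contains the leader at time $t_n$. Also $Y^*(T)\ge\max_\ell G_\ell(T)-\Delta$. If there are $N$ epochs, the conditional expected credited regret is therefore at most
$$\Delta+\max_\ell\xi_\ell+\Gamma N-\sum_nQ_n.\tag{12}$$

**(iv) Gains pay for restarts.** Let $U_j$ be the total number of moves from level $j+1$ to level $j$. For each group, upward and downward moves across a given boundary alternate. At most $m$ groups start at a level of $2$ or below. Hence, on $\mathcal E$,
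$$N\le1+2m+2U_1+2U_2 .$$

Consider a stay of group $\ell$ at level $2$ that ends with a move to level $1$. It starts with $d_\ell>3W/2$ and ends with $d_\ell\le W$. Both endpoints are epoch boundaries, and $\ell$ is in the pool throughout. The $Q_n$ within this stay therefore sum to at least $W/2$. Each epoch lies in at most $m$ such stays, so
$$\sum_nQ_n\ge\frac{W}{2m}U_1=8\Gamma U_1 .$$
On $\mathcal E$, the quantity (12) is thus at most
$$\Delta+\max_\ell\xi_\ell+\Gamma(1+2m)+\Gamma(2U_2-6U_1).\tag{13}$$
Off $\mathcal E$, the credited regret exceeds (13) by at most $6T+6\Gamma LT$. This contributes at most $6+6\Gamma$ in expectation.

It remains to average (13) over all $\xi$. Replacing $\xi_\ell$ by $\xi_\ell+W$ lowers the entire level path of group $\ell$ by exactly one. It therefore turns that group's moves from $3$ to $2$ into moves from $2$ to $1$. For every function $F\ge0$, the exponential law satisfies $\mathbb EF(\xi_\ell+W)\le e\,\mathbb EF(\xi_\ell)$. Summing over groups gives $\mathbb EU_2\le e\,\mathbb EU_1$.

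The last term of (13) consequently has nonpositive mean. Since $\mathbb E\max_\ell\xi_\ell\le W(1+\log L)$, the lemma follows. □

**Completing the proof of Theorem 3.2.** Always playing $\rho_1$ has regret at most $2T$. It remains to prove the bound $\widetilde{\mathcal O}(h+\sqrt{LT}+Ku_\kappa)$ when $Ku_\kappa\le T$.

If $u_\kappa=1$, apply Lemma C.1 to all $L$ groups. Otherwise $\kappa<\infty$, and $u=u_\kappa$ satisfies $hu^\kappa=(T/(Ku))^2\ge1$. Lemma C.2 then gives $M,\Delta=\widetilde{\mathcal O}(Ku_\kappa)$. Since $\Gamma_m=\widetilde{\mathcal O}(h+\sqrt T)$, Lemma C.3 finishes the proof. □

## D Proof of Theorem 4.1: Adaptive Adversaries

**Upper bound.** For a fixed comparator $\pi$,
$$\mathbb E\sum_tJ(\pi;r_t)=TJ(\pi;\mathbb E\bar r_T)\le T\max_\ell V(\mathbb E\bar r_{T,\ell}).$$
The right-hand side is attained by a deterministic group and a density in $\mathcal Z$. Apply Lemma C.1 with $m=L$, or play $\rho_1$ if the bound $2T$ is smaller.

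**Lower bound.** Take $v,\delta$ from Appendix B(i), and let $T_0:=\min\{T,\lfloor v\delta K/6\rfloor\}$. Draw $w$ with i.i.d. coordinates from $\nu_0$, and independently draw a uniform group $\ell^*$. The comparator uses group $\ell^*$ with a density attaining $V(w_{\ell^*})$.

For $t\le T_0$, the adversary sets $r_{t,\ell}=w_\ell$ if $N_\ell(t-1)\le\delta h$, and $r_{t,\ell}=0$ otherwise. Unpulled coordinates remain independent and uniform. The argument for (5) therefore bounds the learner's expected payoff by $v/6$ per round.

At most $T_0/(\delta h)$ groups are switched off during these rounds, independently of $\ell^*$. Thus $\ell^*$ is switched off with probability at most $T_0/(\delta K)\le v/6$. Switching it off lowers the comparator's payoff by at most $1$ per round. The comparator's expected payoff is therefore at least $5v/6$ per round.

For $t>T_0$, the adversary gives rewards $w_{\ell^*}$ to group $\ell^*$ and $-1$ to every other arm. The comparator is optimal in each of these rounds, so the total expected regret is at least $2vT_0/3$.

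Some fixed pair $(w,\ell^*)$ does at least as well as this average. It specifies an adaptive adversary and a deterministic comparator. If $T_0\ge1$, this gives $\mathfrak R^{\rm ad}\ge c\min\{T,K\}$. If $T_0=0$, then $K$ is bounded by a constant and (3) gives the same conclusion. Combining this bound with (3) proves the theorem. □
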